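# Learning Near-Optimal Weights for Matrix Completion from an Arbitrary Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted nuclear norm minimization is known to recover a low rank matrix under certain product sampling distributions, with weights built from the true or the empirical marginals. In this article the set of observed positions is arbitrary, and we ask which weights are best for it. For matrices with random singular subspaces, we give a polynomial time algorithm that reads only the positions and competes with every robust choice of weights. Suppose that some weights give no row or column more than a $1/K$ share, tolerate relative errors of size $1/\mathrm{polylog}\,n$, and yield exact recovery up to rank $K$. Then the learned weights yield exact recovery up to rank $K/\mathrm{polylog}\,n$, with high probability and for arbitrary singular values. The proof rests on a condition that is necessary and sufficient up to logarithmic factors: the weights must be the stationary distribution of a reversible random walk along the observed entries, with small transition probabilities and large conductance. The learned weights are information-theoretically optimal, up to logarithmic factors, for every monotone sampling distribution. The same holds for banded patterns, on which the empirical marginals can fail already in rank one.

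## 1 Introduction

Matrix completion asks for the missing entries of a low rank matrix $M$. When the observed positions are uniformly random and $M$ is incoherent, nuclear norm minimization recovers $M$ exactly [3, 9], and its sample complexity is now known up to a constant factor [10, 23]. For non-uniform sampling, Salakhutdinov and Srebro [20] proposed to rescale the rows and columns before taking the nuclear norm; see also [8]. Two results on exact recovery by this method are our starting point:

- Chen, Bhojanapalli, Sanghavi and Ward [4] proved that it succeeds when the probability of observing each entry dominates a quantity determined by the weights.
- Jo [11] showed that, for product distributions, such weights can be estimated from an independent first sample of positions. His experiments use the empirical marginals of the observed sample itself, and they suggest that recovery is insensitive to the precise weights.

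These results give sufficient conditions under a random sampling model. They do not say which weights work for a given pattern, whether the empirical marginals are a good choice, or how to find a better one.

For a fixed pattern, the closest exact recovery guarantee is due to Bhojanapalli and Jain [1]. It covers all strongly incoherent matrices, but it requires a regular graph with a nearly optimal spectral gap and degree of order $r^2$, where $r$ is the rank. Foucart et al. [7] treat non-uniform fixed patterns and obtain approximate recovery. Cheng and Ge [5] reweight the observed entries when the pattern contains a uniformly random one. Wang, Zhang and Zhang [22] compute weights for coherent matrices under uniform sampling.

We make no assumption on the pattern. In exchange, we take the singular subspaces of $M$ to be random, as in the experiments of [11]. Our contributions are the following:

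1. We characterize the weights that give robust exact recovery on any given pattern, up to logarithmic factors in the rank.
2. We learn, in polynomial time and from the positions alone, weights that are within logarithmic factors of the best robust weights for that pattern.
3. We show that the learned weights reach the information-theoretic limit, up to logarithmic factors, for all monotone distributions and for banded patterns. On narrow bands the empirical marginals fail.

The estimator remains a single weighted nuclear norm program. Section 2 states the results, Section 3 gives the learning algorithm, Section 4 proves the recovery guarantees, and Section 5 treats examples.

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

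## 2 Main Results

Fix $\Omega\subset[n_1]\times[n_2]$, and put $n=n_1+n_2\ge3$ and $\ell=\lceil\log n\rceil$. We study the program

$$\min_X\ \|RXC\|_*\quad\text{subject to}\quad X_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega. \tag{1}$$

Scalar multiples of $R$ and $C$ give the same minimizers. By *weights* we therefore mean a pair $(a,b)$ of positive probability vectors, with $R=\mathrm{diag}(\sqrt{a_i})$ and $C=\mathrm{diag}(\sqrt{b_j})$. The weights *recover* $M$ if $M$ is the unique minimizer of (1).

The guarantees of [4, 11] concern a square matrix of coherence $\mu_0$ whose entries are observed independently with probabilities

$$p_{ij}\gtrsim\Big(\frac{a_i}{\sum_{i'\in\mathcal S_r}a_{i'}}+\frac{b_j}{\sum_{j'\in\mathcal S_c}b_{j'}}\Big)\log^2n. \tag{2}$$

Here $\mathcal S_r$ and $\mathcal S_c$ index the $\lfloor n_1/(\mu_0r)\rfloor$ smallest weights.

Our matrices follow the *random orthogonal model* of [3]. That is, $M=U_0\Sigma V_0^T$, where $U_0,V_0$ are independent uniformly random orthonormal $r$-frames and $\Sigma$ is any fixed positive diagonal matrix. A *Gaussian matrix of rank $r$* is a product $UV^T$ of independent standard Gaussian matrices with $r$ columns. Conditionally on its singular values, it follows the random orthogonal model.

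We regard $\Omega$ as a bipartite graph on the set $\mathcal V$ of rows and columns. For edge weights $w\ge0$, let $d_i=\sum_jw_{ij}$ be the degree of the vertex $i$. For $W\subset\mathcal V$, let $d(W)$ be the sum of the degrees in $W$, and let $w(\partial W)$ be the weight of the edges leaving $W$.

**Definition 2.1.** Let $0<\phi\le1$. A *$(k,\phi)$-walk* on $\Omega$ is a probability distribution $w$ on $\Omega$, with all degrees positive, such that

$$w_{ij}\le\frac{d_i\wedge d_j}{k}\ \ \text{for all }(i,j)\in\Omega,\qquad w(\partial W)\ge\phi\,\big(d(W)\wedge d(W^c)\big)\ \ \text{for all }W\subset\mathcal V.$$

Thus the reversible chain $P_{ij}=w_{ij}/d_i$ has transition probabilities at most $1/k$ and conductance at least $\phi$. The marginals $(a,b)$ of $w$ are its row and column degrees. Summing the first inequality shows that $a_i,b_j\le1/k$. The empirical marginals correspond to the uniform distribution on $\Omega$.

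The estimation lemmas of [11] determine the weights only up to a relative error. We compare against weights that can tolerate such an error.

**Definition 2.2.** Weights $(\tilde a,\tilde b)$ are *$\alpha$-close* to $(a,b)$ if $|\tilde a_i-a_i|\le\alpha a_i$ and $|\tilde b_j-b_j|\le\alpha b_j$ for all $i,j$. Weights $(a,b)$ are *$\alpha$-robust up to rank $K$* if

- all their entries are at most $1/K$, and
- for each $r\le K$, each $\alpha$-close pair recovers a Gaussian matrix of rank $r$ with probability at least $1/2$.

Let $K_\alpha(\Omega)$ be the largest integer $K$ for which such weights exist, or $0$ if there is none.

Both requirements are implicit in (2). That condition forces $a_i,b_j\le1/r$, and changing the weights by bounded factors affects only its constant.

Our first result says that walks can be learned. When the marginals are prescribed, maximizing the spectral gap is a semidefinite program [2]. Here the marginals are the unknowns, and the set of walks is not convex in general.

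**Lemma 2.3.** *There is an algorithm which takes $\Omega$, an integer $k\ge1$ and a rational $\phi\in(0,1]$, and runs in time polynomial in the input size and $1/\phi$. It either reports failure or returns a $(k/4,\phi')$-walk with $\phi'\gtrsim\phi/\ell^2$. It does not report failure if $\Omega$ carries a $(k,\phi)$-walk.*

The next two theorems show that walks are sufficient and necessary for robust recovery.

**Theorem 2.4.** *There is a universal constant $c_0$ with the following property. Let $(a,b)$ be the marginals of a $(k,\phi)$-walk on $\Omega$, and suppose that*

$$r\le k\,(\phi/\ell)^{c_0},\qquad \alpha\le(\phi/\ell)^{c_0}.$$

*Then, for every $\Sigma$, each fixed pair of weights $\alpha$-close to $(a,b)$ recovers $M$ with probability at least $1-n^{-10}$.*

**Theorem 2.5.** *There is a universal integer $c_1$ with the following property. Let $0<\alpha\le1/2$, $\zeta=(\alpha/\ell)^{c_1}$ and $r\ge1/\zeta$. Let $(a,b)$ be weights with entries at most $\zeta/r$. Suppose that for each $\alpha$-close pair there is some $\Sigma$ for which $M$ minimizes (1) with probability at least $1/2$. Then $(a,b)$ are the marginals of a $(\zeta r,\zeta)$-walk on $\Omega$.*

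Together they give our main result.

**Theorem 2.6.** *There are a universal constant $c_2$ and an algorithm which, given $\Omega$ and a rational $\alpha\in(0,1/2]$, outputs weights in time polynomial in the input size and $1/\alpha$. For every rank*

$$r\le K_\alpha(\Omega)\,(\alpha/\ell)^{c_2}$$

*and every $\Sigma$, these weights recover $M$ with probability at least $1-n^{-10}$. So does each fixed pair that is $(\alpha/\ell)^{c_2}$-close to them.*

*Note:* For $\alpha=1/\mathrm{polylog}\,n$, the loss against the best robust weights is polylogarithmic on every pattern. The algorithm uses no first-stage sample, no sampling model and no knowledge of the rank. Unlike (2), the guarantee is for random subspaces rather than for every incoherent matrix.

## 3 Estimation of the Weights

We first build a short list of vertex sets, each carrying a walk of its own. One of them will contain more than half of the mass of any walk on $\Omega$. A linear program then extends the walk on that set to the whole graph.

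We use the following form of the theorem of Leighton and Rao on product multicommodity flows.

**Theorem 3.1** ([15]). *Let $w$ be a probability distribution on the edges of a graph with at most $n$ vertices, with positive degrees $d$ and conductance $\phi$. A cut of conductance $O(\ell\phi)$ can be found in polynomial time. If $\phi>0$, there are unit flows $\psi^{xy}$ from $x$ to $y$ such that $\sum_{x,y}d_xd_y|\psi^{xy}_e|\lesssim(\ell/\phi)\,w_e$ on every edge $e$.*

Let $\mathcal C$ be the polyhedral cone of all $w\ge0$ on $\Omega$ with $w_{ij}\le(d_i\wedge d_j)/k$. Zero degrees are allowed. The next lemma is the recursive clustering of [12], with a trimming step added.

**Lemma 3.2.** *Given $w\in\mathcal C$ of total mass one, we can find in polynomial time disjoint vertex sets with the following properties. The edges that lie inside none of the sets have total weight at most $\phi/2$. The normalized restriction of $w$ to each set is a $(k/4,\phi_1)$-walk on that set, with $\phi_1\gtrsim\phi/\ell^2$.*

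### 3.1 Proof of Lemma 3.2

Put $\epsilon=\phi/(8\log_2n)$, and start with the single set of all vertices of positive degree. Whenever a vertex $i$ has degree less than $d_i/4$ inside its own set, discard it. When there is no such vertex, apply Theorem 3.1 to the restriction of $w$ to each set. If a cut of conductance less than $\epsilon$ is found, split that set and continue. The process ends after at most $2n$ operations, and each remaining set carries a walk as required.

A split cuts weight at most $\epsilon\,d(W)$, where $W$ is the side with the smaller total original degree. The vertex $i$ lies on that side at most $\log_2(2/d_i)$ times. Since $d/2$ is a probability vector, all splits together cut weight at most

$$\epsilon\sum_id_i\log_2(2/d_i)\le2\epsilon\log_2n=\phi/4.$$

Now consider the total degree lost by the surviving vertices. A split increases it by twice the weight cut. Discarding a vertex of internal degree $x<d_i/4$ decreases it by $(d_i-x)-x\ge2x$. It stays nonnegative, so discarding removes no more edge weight than splitting does. ∎

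### 3.2 Proof of Lemma 2.3

*The list.* Let $\mathcal C_1$ be the set of $w\in\mathcal C$ of total mass one. While $\mathcal C_t$ is nonempty, let $w^t$ be its point of least Euclidean norm, and apply Lemma 3.2 to $w^t$. Add the resulting sets, with their walks, to the list. Let $F_t$ consist of the edges of $\Omega$ that lie inside none of these sets, and put

$$\mathcal C_{t+1}=\{w\in\mathcal C_t:\ w(F_t)\ge\phi\}.$$

We have $w^t(F_t)\le\phi/2$ and $w^{t+1}(F_t)\ge\phi$. The minimality of $w^t$ therefore gives

$$|w^{t+1}|^2\ge|w^t|^2+|w^{t+1}-w^t|^2\ge|w^t|^2+\frac{\phi^2}{4|\Omega|}.$$

Since $|w^t|\le1$, the loop ends within $4|\Omega|/\phi^2+1$ rounds. Each $w^t$ solves a convex quadratic program whose coefficients involve only $k$, $\phi$ and small integers. It can thus be computed exactly in polynomial time.

*The extension.* For each listed set $S$, solve the following linear feasibility problem. Find $w'\in\mathcal C$ with all degrees $d'_i\ge1$, together with a flow within the capacities $w'$ whose net outflow at each $i\notin S$ is $\phi d_i'$. Report failure if all these problems are infeasible.

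Otherwise take a feasible $S$, and let $w^S$ be its walk, with degrees $d^S$. Return the normalization of

$$w=w'+\lambda w^S,\qquad\lambda=d'(\mathcal V)\big/\min_{i\in S}d_i^S.$$

Clearly $w_{ij}\le4(d_i\wedge d_j)/k$. To bound the conductance, take a cut and choose its side $W$ so that $d^S(W\cap S)\le d^S(S\setminus W)$. If $W\cap S=\emptyset$, the flow gives $w(\partial W)\ge\phi\,d(W)$. Otherwise $d(W)\le2\lambda d^S(W\cap S)$, and hence $w(\partial W)\ge\phi_1d(W)/2$.

*No failure.* Suppose that $w^*$ is a $(k,\phi)$-walk, with degrees $d^*$. It lies in $\mathcal C_1$ and the loop ends, so $w^*(F_t)<\phi$ for some $t$. Complete the sets of round $t$ to a partition of $\mathcal V$ by adding singletons. If every part $S$ had $d^*(S)\le1$, we would have

$$2w^*(F_t)=\sum_Sw^*(\partial S)\ge2\phi.$$

So some part has $d^*(S)>1$. It is not a singleton, and is therefore on the list. Every $W\subset\mathcal V\setminus S$ then satisfies $w^*(\partial W)\ge\phi\,d^*(W)$. By the max-flow min-cut theorem, a large multiple of $w^*$ solves the feasibility problem for $S$. ∎

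## 4 Matrix Completion Guarantees

Section 4.1 collects the tools shared by both directions. Theorems 2.4, 2.5 and 2.6 are proved in Sections 4.2, 4.3 and 4.4.

### 4.1 Certificates and Gaussian Estimates

Let $(\tilde a,\tilde b)$ be the weights used in (1), and put $A=R^2$ and $B=C^2$. Let $U,V$ be standard Gaussian matrices with rows $u_i,v_j\in\mathbb R^r$, and set

$$S_1=U^TAU,\quad S_2=V^TBV,\quad S_3=U^TU/n_1,\quad S_4=V^TV/n_2.$$

Up to a positive scalar, we may take $M=US_3^{-1/2}\Sigma S_4^{-1/2}V^T$. Let $O$ be the orthogonal polar factor of $S_1^{1/2}S_3^{-1/2}\Sigma S_4^{-1/2}S_2^{1/2}$, and put $Q=S_1^{-1/2}OS_2^{1/2}$. A *certificate* is a matrix $Y$ supported on $\Omega$ such that

$$YV=AUQ,\qquad Y^TU=BVQ^{-1}. \tag{3}$$

We write $\hat Y=R^{-1}YC^{-1}$.

**Lemma 4.1.** *The matrix $M$ minimizes (1) if and only if some certificate has $\|\hat Y\|\le1$. It is the unique minimizer if some certificate has $\sigma_{r+1}(\hat Y)<1$ and no nonzero matrix of the form $\dot UV^T+U\dot V^T$ vanishes on $\Omega$.*

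*Proof.* The matrices $\hat U=RUS_1^{-1/2}$ and $\hat V=CVS_2^{-1/2}$ have orthonormal columns, and the polar factor of $RMC$ is $\hat UO\hat V^T$. Equations (3) say that $\hat Y=\hat UO\hat V^T+Z$ with $\hat U^TZ=0$ and $Z\hat V=0$. Hence $\sigma_{r+1}(\hat Y)<1$ implies $\|Z\|<1$. Both claims are now the usual subgradient conditions [3, Section 3], applied to $RMC$. ∎

The matrix $Q$ depends on all of $U$ and $V$. We control this dependence uniformly in $\Sigma$. Put $E=(S_1-I,\dots,S_4-I)$ and $\|E\|=\max_t\|S_t-I\|$.

**Lemma 4.2.** *There is $\rho\gtrsim\ell^{-2}$ such that $Q^{\pm1}=I+\sum_{m\ge1}Q_m^\pm(E)$ whenever $\|E\|<\rho$. Here $Q_m^\pm$ is a homogeneous polynomial of degree $m$, and $\|Q^\pm_m(E)\|\le2(\|E\|/\rho)^m$ for all $E$.*

*Proof.* We use a Schur multiplier, as is customary for the polar decomposition [16]. Order the entries of $\Sigma$ as $\sigma_1\ge\dots\ge\sigma_r$, and define

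$$\Pi(G)_{st}=\frac{G_{st}\sigma_t-G_{ts}\sigma_s}{\sigma_s+\sigma_t}.$$

This is a projection onto the skew-symmetric matrices, and $\Pi(G)=0$ exactly when $G\Sigma$ is symmetric.

The matrix $\nu_{st}=(\sigma_s\wedge\sigma_t)/(\sigma_s+\sigma_t)$ is the entrywise product of two positive semidefinite matrices and has diagonal $1/2$. Entrywise multiplication by $\nu$ therefore has norm $1/2$. Moreover, $\sigma_t/(\sigma_s+\sigma_t)$ equals $\nu_{st}$ for $t\ge s$ and $1-\nu_{st}$ for $t<s$. Triangular truncation has norm $O(\log 2r)$ [13], so $\|\Pi\|\lesssim\ell$.

Now allow the components of $E$ to be complex symmetric matrices. Near $E=0$, the matrices $X=S_1^{1/2}S_3^{-1/2}$ and $X'=S_2^{1/2}S_4^{-1/2}$ are holomorphic and equal $I+O(\|E\|)$. On skew-symmetric $H$, consider the map

$$H\mapsto H+\Pi(X'^{-1}e^{-H}X)=\Pi(X'^{-1}e^{-H}X-I+H).$$

Its value at $0$ is $O(\ell\|E\|)$, and its derivative is $O(\ell(\|E\|+\|H\|))$. For a small constant $c$, it is thus a contraction of the ball $\|H\|\le c/\ell$ into itself whenever $\|E\|<\rho:=c^2/\ell^2$. The fixed point $H(E)$ is a uniform limit of holomorphic functions, so it is holomorphic.

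At the fixed point, $e^{-H}X\Sigma X'^T$ is symmetric and invertible, and it equals $\Sigma$ at $E=0$. By continuity it is positive definite for real $E$, so $O=e^H$. Hence $Q$ and $Q^{-1}$ extend holomorphically to $\|E\|<\rho$ with norm at most $2$. Cauchy's estimates finish the proof. ∎

For a random element $X$ of a normed space, write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. We always take $s\ge\ell$, so a maximum over polynomially many indices costs only a constant factor.

The noncommutative Khintchine inequality [21, Chapter 4] states that

$$\Big\|\sum_tg_tG_t\Big\|_{L^s}\lesssim\sqrt s\,\Big(\Big\|\sum_tG_tG_t^T\Big\|\vee\Big\|\sum_tG_t^TG_t\Big\|\Big)^{1/2}. \tag{4}$$

Here the $g_t$ are independent standard Gaussians or random signs, and the $G_t$ are fixed matrices of dimensions at most $n^2$.

For a family $x$ of at most $n$ vectors in $\mathbb R^r$, let $\Lambda(x)$ be $r^{-1/2}$ times the largest norm of a matrix formed by at most $r$ of them. Call $\omega\ge0$ *admissible* if $\sum_j\omega_j\le1$ and $\max_j\omega_j\le1/r$. Such an $\omega$ is a convex combination of the vectors $\mathbf 1_S/r$ with $|S|\le r$, so

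$$\Big\|\sum_j\omega_jx_jx_j^T\Big\|\le\Lambda(x)^2,\qquad\text{and in particular }|x_j|^2\le r\Lambda(x)^2. \tag{5}$$

For a standard Gaussian family $\xi$, Gaussian concentration and a union bound over at most $n^r$ subsets give $\|\Lambda(\xi)\|_{L^s}\lesssim\sqrt s$.

**Lemma 4.3.** *Let $\xi_j\in\mathbb R^r$ be at most $n$ independent standard Gaussian vectors. Let $x_j\in\mathbb R^r$ be fixed, and let $H_j$ be fixed matrices with $r$ columns and at most $n^2$ rows.*

*(a) The matrix $X$ with columns $H_j\xi_j$ satisfies*
$$\|X\|_{L^s}\le\Big\|\sum_jH_jH_j^T\Big\|^{1/2}+O(s)\max_j\|H_j\|_F.$$

*(b) We have*
$$\Big\|\sum_jH_j\xi_jx_j^T\Big\|_{L^s}\lesssim\sqrt s\,\Big(\Big\|\sum_j|x_j|^2H_jH_j^T\Big\|\vee\Big\|\sum_j\|H_j\|_F^2\,x_jx_j^T\Big\|\Big)^{1/2}.$$

*(c) Suppose that $\delta\le1/r$, $\|\sum_jH_jH_j^T\|\le\delta$, $\sum_j\|H_j\|_F^2\le r\delta$ and $\max_j\|H_j\|_F^2\le r\delta^2$. Then*
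$$\Big\|\sum_jH_j\xi_jx_j^T\Big\|_{L^s}\lesssim\Lambda(x)\sqrt{sr\delta},\qquad\Big\|\sum_jH_j(\xi_j\xi_j^T-I)\Big\|_{L^s}\lesssim s\sqrt{r\delta}.$$

*Proof.* Part (a) is Rudelson's argument [19]. Symmetrization and (4) give

$$\|X\|_{L^{2s}}^2\le\Big\|\sum_jH_jH_j^T\Big\|+O(\sqrt s)\,\big\|\max_j|H_j\xi_j|\big\|_{L^{2s}}\|X\|_{L^{2s}}.$$

The norm of the maximum is $O(\sqrt s)\max_j\|H_j\|_F$, and we solve the quadratic inequality.

Part (b) is (4) applied to the coordinates of the $\xi_j$. The first bound in (c) follows from (b) and (5), with $\omega_j=\|H_j\|_F^2/(r\delta)$.

For the second bound, Jensen's inequality lets us replace $I$ by an independent copy $\xi_j'\xi_j'^T$. A rotation by $\pi/4$ shows that $\xi_j\xi_j^T-\xi_j'\xi_j'^T$ has the law of $\xi_j\xi_j'^T+\xi_j'\xi_j^T$. Now apply the first bound conditionally. ∎

We record two consequences. For admissible $\omega$ and fixed $r\times r$ matrices $G_j$, part (a) gives

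$$\Big\|\Big(\sum_j\omega_jG_j\xi_j\xi_j^TG_j^T\Big)^{1/2}\Big\|_{L^s}\lesssim s\max_j\|G_j\|. \tag{6}$$

If all entries of $\tilde a,\tilde b$ are at most $\mu\le1/r$, then also $1/n_1,1/n_2\le\mu$, and part (c) gives

$$\|E\|_{L^s}\lesssim s\sqrt{r\mu}. \tag{7}$$

### 4.2 Proof of Theorem 2.4

We build the certificate by successive corrections, as in the golfing scheme of Gross [9]. That scheme uses new samples at each step, and a fixed pattern offers none. Instead we keep the residual a polynomial of low degree in $U,V$. Such a polynomial barely depends on a small independent component of $U,V$, and this component supplies the fresh randomness.

Put $\varepsilon=\sqrt{r/k}$. We choose $c_0$ last, and no implicit constant depends on it. Since $n\ge k\ge(\ell/\phi)^{c_0}$, we may assume that $n$ exceeds any fixed power of $\ell/\phi$.

Let $N$ be the $n_1\times n_2$ matrix with entries $N_{ij}=w_{ij}/\sqrt{a_ib_j}=\sqrt{P_{ij}P_{ji}}$. Write $z_i$ for the Gaussian vector ($u_i$ or $v_i$) at the vertex $i$.

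A *load* is a family $f=(f_i)_{i\in\mathcal V}$ of vectors in $\mathbb R^r$. Its norm is

$$\|f\|=\max_\omega\Big\|\sum_j\omega_jf_jf_j^T\Big\|^{1/2},$$

where $\omega$ ranges over the $n$ rows of $P$ and the $n$ vectors $e_i/r$. Each such $\omega$ is admissible and is supported on one side of the graph. In particular $\|z\|\le\Lambda(z)$ and $|f_i|\le\sqrt r\|f\|$.

For a function $y_{ij}=y_{ji}$ on the edges, a load $f$ and an $r\times r$ matrix $T$, define

$$(\mathcal Ay)_i=\sum_jP_{ij}y_{ij}z_j,\qquad\tau f=\sum_{i\text{ row}}a_iz_if_i^T-\sum_{j\text{ column}}b_jf_jz_j^T.$$

Let $\iota T$ be the load equal to $T^Tz_i$ at each row $i$ and to zero at each column. With $S_0=\sum_ia_iu_iu_i^T$, we have

$$\tau\mathcal A=0,\qquad\tau\iota T=S_0T,\qquad\|\tau f\|\le2\Lambda(z)\|f\|,\qquad\|\iota T\|\le\Lambda(z)\|T\|. \tag{8}$$

The bound on $\tau f$ holds because $a$ and $b$ are mixtures of rows of $P$. Lemma 4.3(c) gives $\|S_0-I\|_{L^s}\lesssim s\varepsilon$.

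Write $\tilde a_i=(1+\eta_i)a_i$ and $\tilde b_j=(1+\eta_j)b_j$. The matrix $Y=w\circ y$ is a certificate exactly when $\mathcal Ay=f^*$, where

$$f_i^*=(1+\eta_i)Q^Tu_i\ \text{ at rows},\qquad f_j^*=(1+\eta_j)Q^{-T}v_j\ \text{ at columns}.$$

Note that $\tau f^*=S_1Q-Q^{-T}S_2=0$.

#### 4.2.1 One correction

Put $q=20\ell(30\ell+1)$.

**Lemma 4.4.** *There is $L=\ell^{O(1)}/\phi$ with the following property. Let $\ell\le s'<s\le q$ satisfy $1/s'=1/s+1/q$. Let $f$ be a load that is a polynomial in $z$ of degree $D\le250\ell$. Then there are polynomials $y(z)$ and $T(z)$ such that $f-\mathcal Ay-\iota T$ has degree at most $D+6$, and*

$$\|f-\mathcal Ay-\iota T\|_{L^{s'}}\le\tfrac12\|f\|_{L^s},\qquad\|N\circ y\|_{L^{s'}}\le L\|f\|_{L^s}.$$

*Proof. Step 1: balancing.* Put $T=\tau f$ and $f'=f-\iota T$. Then $f'$ has degree at most $D+2$, and by (8),

$$\|f'\|\le(1+2\Lambda(z)^2)\|f\|,\qquad\|\tau f'\|\le2\Lambda(z)\|S_0-I\|\,\|f\|. \tag{9}$$

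Hölder's inequality gives $\|f'\|_{L^{s'}}\lesssim q\|f\|_{L^s}$.

*Step 2: fresh randomness.* Realize $z$ as $\bar z+\theta\xi$, where $\bar z=\sqrt{1-\theta^2}\,z^0$ and $z^0,\xi$ are independent standard Gaussian families. The map

$$t\mapsto f'(z^0\cos t+\xi\sin t)$$

is a trigonometric polynomial of degree at most $D+2$ with values in $L^{s'}$, and its norm is constant. Bernstein's inequality for trigonometric polynomials extends to Banach spaces by duality. (For this use of Gaussian rotations, compare [6].) Hence, with $g=f'(z^0)$,

$$\|f'(z)-g\|_{L^{s'}}\le(D+2)\arcsin(\theta)\,\|f'\|_{L^{s'}}\le\tfrac14\|f\|_{L^s}, \tag{10}$$

once $\theta$ is a sufficiently small constant multiple of $1/(\ell q)$.

In Steps 3 to 5 we condition on $z^0$, so that $g$ is fixed. Put $\Lambda=1\vee\Lambda(z^0)$, and let $\tau_0$ be the value of $\tau f'$ at $z^0$.

*Step 3: routing.* For every vertex $i$, set $h_i=\sum_jP_{ij}g_j\bar z_j^T$. Then $\|h_i\|\le\Lambda\|g\|$. With the flows of Theorem 3.1, $\psi^x=\frac12\sum_{x'}d_{x'}\psi^{xx'}$ is a unit flow from $x$ to the distribution $d/2$. Orient each edge from its row $i$ to its column $j$. On edges of positive weight, define

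$$\Phi_{ij}=\frac1{w_{ij}}\Big(\sum_{x\text{ row}}d_x\psi^x_{ij}h_x-\sum_{x\text{ column}}d_x\psi_{ij}^xh_x^T\Big),\qquad\Phi_{ji}=\Phi_{ij}^T.$$

Then $\varphi:=\max\|\Phi_{ij}\|\lesssim(\ell/\phi)\Lambda\|g\|$. Flow conservation shows that

$$T_i:=h_i-\sum_jP_{ij}\Phi_{ij}$$

equals $-\frac12\sqrt{1-\theta^2}\,\tau_0$ at every row and $\frac12\sqrt{1-\theta^2}\,\tau_0^T$ at every column. Our correction is

$$y'_{ij}=\theta^{-1}\langle g_i,\xi_j\rangle+\theta^{-1}\langle g_j,\xi_i\rangle-\theta^{-2}\xi_i^T\Phi_{ij}\xi_j.$$

*Step 4: the residual.* Put $Z_j=\theta^{-1}\xi_jz_j^T-I=(\xi_j\xi_j^T-I)+\theta^{-1}\xi_j\bar z_j^T$. Direct expansion gives, at every vertex,

$$(\mathcal Ay'-g)_i^T=g_i^T\sum_jP_{ij}Z_j+\theta^{-1}\xi_i^T(T_i+\Delta_i),\qquad\Delta_i=\sum_jP_{ij}\big(\theta g_j\xi_j^T-\Phi_{ij}Z_j\big). \tag{11}$$

For the first term, fix $\omega$, and let $F$ have rows $\sqrt{\omega_i}\,g_i^T/\|g\|$. Then $\|F\|\le1$ and $\|F\|_F^2\le r$. We must bound $\sum_jH_jZ_j$, where $H_j=\mathrm{diag}(P_{\cdot j})F$. By Schur's inequality for entrywise products,

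$$\Big\|\sum_jH_jH_j^T\Big\|=\|(PP^T)\circ(FF^T)\|\le\max_i\sum_jP_{ij}^2\le\frac1k.$$

Also $\sum_j\|H_j\|_F^2\le r/k$ and $\|H_j\|_F^2\le r/k^2$. By Lemma 4.3(c), the first term of (11) is a load of conditional $L^q$ norm $O(q\theta^{-1}\Lambda\varepsilon\|g\|)$.

For the second term, apply Lemma 4.3(b) to $\sum_jP_{ij}\xi_jg_j^T$. Both variance terms are at most $\varepsilon^2\|g\|^2$. Apply also Lemma 4.3(c) with $H_j=P_{ij}\Phi_{ij}/\varphi$. Together these give

$$\big\|\max_i\|\Delta_i\|\big\|_{L^q}\lesssim q\theta^{-1}\Lambda\varepsilon(\|g\|+\varphi).$$

The matrix $\Delta_i$ involves only the vectors $\xi_j$ on the side opposite to $i$. We may therefore condition on that side and use (6). Altogether, conditionally on $z^0$,

$$\|\mathcal Ay'-g\|_{L^q}\lesssim q^2\theta^{-2}(\ell/\phi)\Lambda^2\varepsilon\|g\|+q\theta^{-1}\|\tau_0\|. \tag{12}$$

*Step 5: the size of the correction.* Take fixed vectors $x_{ij}$, and put $\kappa^2=\max_j\|\sum_iP_{ji}x_{ij}x_{ij}^T\|$. The matrix $(N_{ij}\langle x_{ij},\xi_j\rangle)$ has columns $H_j\xi_j$, where $H_j$ has rows $N_{ij}x_{ij}^T$. For any $t\in\mathbb R^{n_1}$,

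$$\sum_j|H_j^Tt|^2\le\kappa^2\sum_{j}\sum_iP_{ij}t_i^2=\kappa^2|t|^2,\qquad\|H_j\|_F^2\le\kappa^2r/k.$$

By Lemma 4.3(a), this matrix has $L^q$ norm $O(q\kappa)$.

Condition on the row vectors $\xi_i$, take $x_{ij}=\theta^{-1}g_i-\theta^{-2}\Phi_{ij}^T\xi_i$, and then bound $\kappa$ by (6). The remaining term of $y'$ is handled with rows and columns exchanged. Conditionally on $z^0$, we obtain

$$\|N\circ y'\|_{L^q}\lesssim q^2\theta^{-2}(\ell/\phi)\Lambda\|g\|. \tag{13}$$

*Step 6: conclusion.* Insert (9), evaluated at $z^0$, into (12) and (13), and apply Hölder's inequality. This gives

$$\|\mathcal Ay'-g\|_{L^{s'}}\le L\varepsilon\|f\|_{L^s},\qquad\|N\circ y'\|_{L^{s'}}\le L\|f\|_{L^s},$$

with $L=\ell^{O(1)}/\phi$. For large $c_0$ we have $L\varepsilon\le1/4$.

Finally, set $y=\mathbb E[y'\mid z]$. The function $y'$ is a polynomial of degree at most $D+5$ in $(z^0,\xi)$, so $y$ is a polynomial of degree at most $D+5$ in $z$. Since $\mathcal A$ depends only on $z$, both bounds follow from (10) and Jensen's inequality. ∎

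Apply the lemma $30\ell$ times, with the exponents $q,q/2,\dots,q/(30\ell+1)=20\ell$. For every polynomial load $f$ of degree at most $41\ell$, we obtain $y$ and $T$ such that, by Markov's inequality,

$$\|f-\mathcal Ay-\iota T\|\le e\,n^{-20}\|f\|_{L^q},\qquad\|N\circ y\|\le2eL\|f\|_{L^q} \tag{14}$$

with probability at least $1-2n^{-20}$.

#### 4.2.2 Exact solvability

Apply (14) to each of the $nr$ coordinate loads, which have norm at most one, and extend linearly. The coordinates of any load $f$ are at most $\sqrt r\|f\|$, so the resulting residual is at most $\|f\|/2$. Summing a geometric series, we conclude that with probability at least $1-2n^{-18}$, every load can be written as

$$f=\mathcal Ay+\iota T\quad\text{with}\quad\|N\circ y\|\le n^4\|f\|. \tag{15}$$

The matrix $S_0$ is almost surely invertible. By (8) and (15), the range of $\mathcal A$ is then $\ker\tau$, which has dimension $nr-r^2$. Up to diagonal scalings, $\mathcal A$ is the adjoint of the map sending $(\dot U,\dot V)$ to the restriction of $\dot UV^T+U\dot V^T$ to the support of $w$. The matrices $\dot UV^T+U\dot V^T$ also form a space of dimension $nr-r^2$. So no nonzero matrix of this form vanishes on $\Omega$.

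#### 4.2.3 The certificate

We start from $y^0_{ij}=\langle u_i,v_j\rangle$. Write $N=\sqrt a\sqrt b^{\,T}+N'$. Cheeger's inequality gives $\|N'\|\le1-\phi^2/2$. Every row and column of $N$, and hence of $N'$, has squared norm at most $1/k$.

Condition on $U$. The matrix $N'\circ UV^T$ has columns $H_jv_j$, where $H_j=\mathrm{diag}(N'_{\cdot j})U$ and $\|H_j\|_F\le\varepsilon\Lambda(U)$. Moreover $\sum_jH_jH_j^T=X^TX$, where $X$ has columns $N'_{i\cdot}\otimes u_i$. These columns are independent, each has mean square length at most $\varepsilon^2$, and $\mathbb EXX^T=N'^TN'\otimes I$. Two applications of Lemma 4.3(a) give

$$\|N'\circ UV^T\|_{L^s}\le\|N'\|+O(s^2\varepsilon).$$

Take $s=\lceil200\ell/\phi^2\rceil$ and use Markov's inequality with the factor $1+\phi^2/8$. The matrix $(\sqrt a\sqrt b^{\,T})\circ UV^T$ has rank $r$. So, with probability at least $1-n^{-20}$,

$$\sigma_{r+1}(N\circ y^0)\le1-\phi^2/4. \tag{16}$$

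Next, truncate the two series of Lemma 4.2 after $m=20\ell$. By (7), applied with $s=40\ell q$ and $\mu=2/k$, the truncations differ from $I$ by at most $\ell^{O(1)}\varepsilon$ in $L^{2q}$. Let $\tilde f$ be the load obtained from $f^*$ by substituting them for $Q$ and $Q^{-1}$. It is a polynomial of degree at most $41\ell$. With probability at least $1-2n^{-20}$ we have $\|E\|\le\rho/e$ and $\Lambda(z)\lesssim\sqrt\ell$, and then $\|f^*-\tilde f\|\le n^{-19}$.

We have $(\mathcal Ay^0)_i=\Gamma_iz_i$, where $\Gamma_i=\sum_jP_{ij}z_jz_j^T$ depends only on the side opposite to $i$. Lemma 4.3(c) and (6) give $\|z-\mathcal Ay^0\|_{L^q}\lesssim q^2\varepsilon$. The load $(\eta_iz_i)_i$ has norm at most $\alpha\Lambda(z)$. Consequently

$$\|\tilde f-\mathcal Ay^0\|_{L^q}\le\ell^{O(1)}(\varepsilon+\alpha).$$

Apply (14) to $\tilde f-\mathcal Ay^0$. Then apply (15) to the sum of its residual and $f^*-\tilde f$. For large $c_0$, this yields

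$$f^*=\mathcal Ay+\iota T,\qquad\|N\circ(y-y^0)\|\le L\ell^{O(1)}(\varepsilon+\alpha)+n^{-14}\le\phi^2/8.$$

Applying $\tau$ gives $S_0T=0$, so $T=0$ and $Y=w\circ y$ is a certificate. By (16),

$$\sigma_{r+1}(\hat Y)\le(1-\alpha)^{-1}(1-\phi^2/8)<1.$$

The failure probabilities sum to less than $n^{-10}$, and Lemma 4.1 completes the proof. ∎

### 4.3 Proof of Theorem 2.5

We show that recovery forces a weighted form of Hall's condition. Robustness gives this condition some slack, and the slack produces conductance. Put

$$\beta=\frac\alpha{50},\qquad k=\frac{\alpha r}{10^4},\qquad\pi_{ij}=\frac{a_i\wedge b_j}k\ \text{ for }(i,j)\in\Omega.$$

For a set $I$ of rows and a set $J$ of columns, let $\pi(I,J^c)$ be the sum of $\pi_{ij}$ over $\Omega\cap(I\times J^c)$.

**Lemma 4.5.** *For every $\alpha$-close pair $(\tilde a,\tilde b)$ and all $I,J$,*

$$(1-6\beta)\,\tilde a(I)\le\tilde b(J)+\tfrac1{10}\pi(I,J^c).$$

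*The same holds with rows and columns exchanged.*

*Proof.* Suppose that $M$ minimizes (1) and that $\|Q-I\|\le\beta$. Take a certificate with $\|\hat Y\|\le1$, and set $h_i=\tilde a_i^{-1}\sum_{j\notin J}Y_{ij}v_j$. By (3), the rows of $\hat Y_{I,J}(CV)_J$ are $\sqrt{\tilde a_i}\,(Q^Tu_i-h_i)^T$. Therefore

$$\sum_{i\in I}\tilde a_i|Q^Tu_i-h_i|^2\le\sum_{j\in J}\tilde b_j|v_j|^2. \tag{17}$$

Let $F_i$ have the columns $\sqrt{\tilde b_j/\tilde a_i}\,v_j$, for $j\notin J$ with $(i,j)\in\Omega$. Then $h_i=F_it$, where $t$ is part of a row of $\hat Y$, so $|t|\le1$. Put $\lambda=\beta r$ and $G_i=F_iF_i^T(\lambda I+F_iF_i^T)^{-1}$. The ridge regression formula gives

$$|u_i|^2-u_i^TG_iu_i=\min_t\big(|u_i-F_it|^2+\lambda|t|^2\big)\le|u_i-h_i|^2+\lambda.$$

Also $|u_i-h_i|^2\le(1+\beta)|Q^Tu_i-h_i|^2+2\beta|u_i|^2$. Combining these with (17),

$$(1-2\beta)\sum_{i\in I}\tilde a_i|u_i|^2-\beta r\,\tilde a(I)\le(1+\beta)\sum_{j\in J}\tilde b_j|v_j|^2+\sum_{i\in I}\tilde a_iu_i^TG_iu_i. \tag{18}$$

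The matrix $G_i$ is independent of $u_i$. Its trace is at most $\sum_x(1\wedge|x|^2/\lambda)$, where $x$ runs over the columns of $F_i$. The last sum in (18) thus has expectation at most

$$\frac1\beta\sum_{(i,j)\in\Omega\cap(I\times J^c)}\tilde a_i\wedge\tilde b_j\le\frac{2k}{\beta}\pi(I,J^c)=\frac r{100}\pi(I,J^c).$$

For large $c_1$, each of the following events has probability at least $9/10$:

- the last sum in (18) is at most $r\,\pi(I,J^c)/10$, by Markov's inequality;
- $\sum_{i\in I}\tilde a_i|u_i|^2\ge(1-\beta)r\,\tilde a(I)$, by Chebyshev's inequality;
- $\sum_{j\in J}\tilde b_j|v_j|^2\le(1+\beta)r\,\tilde b(J)$, for the same reason;
- $\|Q-I\|\le\beta$, by Lemma 4.2 and (7) with $\mu=2\zeta/r$.

The matrix $M$ is a minimizer with probability at least $1/2$, so all five events occur together for some outcome. Then (18) gives

$$(1-4\beta)\tilde a(I)\le(1+\beta)^2\,\tilde b(J)+\tfrac1{10}\pi(I,J^c).$$

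Divide by $(1+\beta)^2$. The second claim follows by transposing $M$. ∎

*Perturbed marginals are feasible.* Let $a',b'$ have equal sums and lie entrywise within a factor $1\pm\beta$ of $a,b$. We claim that they are the marginals of some $w$ on $\Omega$ with $0\le w\le\pi$. By the max-flow min-cut theorem, it suffices to check that

$$a'(I)\le b'(J)+\pi(I,J^c)\quad\text{for all }I,J. \tag{19}$$

There are three cases.

1. Suppose $a(I)\le2/3$. Multiply $a$ by $1+\alpha/2$ on $I$, and scale it down on $I^c$ to keep the sum equal to one. Together with $b$, this is an $\alpha$-close pair. Lemma 4.5 gives $(1+\alpha/4)a(I)\le b(J)+\pi(I,J^c)$. Multiplying by $1-\beta$ gives (19).
2. Suppose $b(J^c)\le2/3$. The transposed argument gives $b'(J^c)\le a'(I^c)+\pi(I,J^c)$, which is equivalent to (19).
3. Otherwise $a(I)>2/3$ and $b(J)<1/3$. Lemma 4.5 for $(a,b)$ itself gives $\pi(I,J^c)\ge2\ge a'(I)$.

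*From feasibility to conductance.* The remaining argument adapts the proof of Cheeger inequalities for fastest mixing chains [18, 14]. Let $\mathcal W$ be the polytope of all $0\le w\le\pi$ with marginals $d=(a,b)$. The spectral gap of $w\in\mathcal W$ is the minimum of $\sum_\Omega w_{ij}|x_i-x_j|^2$ over vectors $x_i\in\mathbb R^n$ with $\sum d_ix_i=0$ and $\sum d_i|x_i|^2=1$. This expression is bilinear in $w$ and the Gram matrix of $x$. By the minimax theorem, it suffices to find for each such $x$ some $w\in\mathcal W$ that makes it large.

Project $x$ onto a Gaussian direction. By the Paley–Zygmund inequality and a union bound, there are real numbers $g_i$ with

$$\sum_id_ig_i=0,\qquad\sum_id_ig_i^2\ge\tfrac12,\qquad(g_i-g_j)^2\lesssim\ell\,|x_i-x_j|^2\ \text{ for all }i,j.$$

Subtract a $d$-median from $g$. This preserves the last two properties. Choose $\chi_i\in[-1,1]$ with $\chi_ig_i=|g_i|$ and $\sum_id_i\chi_i=0$.

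The vectors $a\circ(1\pm\beta\chi)$ and $b\circ(1\mp\beta\chi)$ have equal sums, so they are the marginals of some $0\le w^\pm\le\pi$. The average $w=(w^++w^-)/2$ lies in $\mathcal W$. With $h_i=g_i|g_i|$,

$$\beta\sum_id_ig_i^2=\frac12\sum_\Omega(w^+_{ij}-w^-_{ij})(h_i-h_j)\le\sum_\Omega w_{ij}|g_i-g_j|\big(|g_i|+|g_j|\big).$$

By Cauchy–Schwarz, $\sum_\Omega w_{ij}(g_i-g_j)^2\ge\beta^2/4$. Hence some $w\in\mathcal W$ has spectral gap $\gtrsim\alpha^2/\ell$, and its conductance is at least half of its gap. For large $c_1$, it is a $(\zeta r,\zeta)$-walk. ∎

### 4.4 Proof of Theorem 2.6

Put $\zeta=(\alpha/\ell)^{c_1}$. Run the algorithm of Lemma 2.3 with $\phi=\zeta$ for $k=1,\dots,n$. Output the marginals of the walk returned for the largest successful $k$, or uniform weights if there is none.

Let $K=K_\alpha(\Omega)$ and $r_1=\lfloor\zeta K\rfloor$. If $r_1<1/\zeta$, the theorem is vacuous for large $c_2$. Otherwise, take weights that are $\alpha$-robust up to rank $K$. Their entries are at most $\zeta/r_1$. A Gaussian matrix is a mixture of random orthogonal models, so Theorem 2.5 applies at rank $r_1$ and gives a $(\zeta r_1,\zeta)$-walk.

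By Lemma 2.3, our output consists of the marginals of a $(k',\phi')$-walk with $k'\gtrsim\zeta^2K$ and $\phi'\gtrsim\zeta/\ell^2$. Theorem 2.4 finishes the proof. ∎

## 5 Examples

In this section, the *learned weights* are those given by Lemma 2.3 with $\phi=1/8$ and the largest successful $k$. Walks can be extended one vertex at a time, in the manner of the cascades of [17].

**Lemma 5.1.** *Let $k$ be an integer, and suppose that a vertex set $S$ carries a $(k,\phi)$-walk. Suppose that the other vertices can be ordered so that each has at least $k$ neighbors in $S$ or among its predecessors. Then $\Omega$ carries a $(k,\phi/2)$-walk.*

*Proof.* Give weight $\lambda^t$ to $k$ such edges of the $t$-th new vertex, and normalize. All transition probabilities remain at most $1/k$.

Now let $\lambda\to0$. The conductance of a cut that splits $S$ tends to its conductance within $S$. For any other cut, consider the side disjoint from $S$. The chosen edges of its first vertex dominate its total degree, and they all cross the cut. The conductance of that cut therefore tends to one. ∎

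Call a matrix $p$ of sampling probabilities *monotone* if it is nonincreasing in both indices after some permutation of the rows and of the columns. This class contains every product distribution, including the power laws of [11]. It also contains all staircase patterns.

**Theorem 5.2.** *There is a universal constant $c_3$ with the following property. Let the entries be observed independently with unknown monotone probabilities $p_{ij}$. Suppose that every row and column of $p$ has sum at least $r\ell^{c_3}$. Then the learned weights recover $M$ with probability at least $1-2n^{-10}$.*

*Proof.* Sort the rows and columns, and put $m=r\ell^{c_3-1}/2$. Comparing the last row and the last column with the harmonic series, we find $s,t$ with $p_{n_1t}\ge m/t$ and $p_{sn_2}\ge m/s$. By symmetry, assume that $t\le s$.

By monotonicity, $\Omega$ contains a random subset of $[s]\times[t]$ in which the positions appear independently with probability $m/t$. By the Chernoff and matrix Bernstein inequalities [21], the following hold with probability at least $1-n^{-10}$:

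- the degrees in this subset are within ten percent of their means, $m$ and $ms/t$;
- its adjacency matrix is within $0.1\,m\sqrt{s/t}$ of its mean in operator norm;
- every other row has at least $m/2$ observations in $[t]$, and every other column has at least $m/2$ in $[s]$.

The normalized adjacency matrix of the subset then has second singular value at most $1/9$. The uniform distribution on the subset is therefore a $(\lfloor m/2\rfloor,1/4)$-walk. Apply Lemma 5.1, Lemma 2.3 and Theorem 2.4. ∎

No method can recover a row from fewer than $r$ observations, so the hypothesis is optimal up to logarithmic factors. By comparison, the explicit conditions of [4, 11] count only the observations that fall in the least sampled $1/(\mu_0r)$ fraction of the rows or columns.

The next example shows that the empirical marginals can be far from optimal.

**Theorem 5.3.** *Let $n_1=n_2=m$ and $\Omega=\{(i,j):|i-j|\le k\}$, with $k\le m$. The learned weights recover every rank $r\le k/\ell^{O(1)}$ with probability at least $1-n^{-10}$.*

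*If $k\log m=o(\sqrt m)$, then fixed weights whose entries are within constant factors of $1/m$ recover a Gaussian matrix of rank one with probability $o(1)$. This applies to the uniform weights, to the empirical marginals, and to all mixtures of the two.*

*Proof.* The uniform distribution on $[k]\times[k]$ is a $(k,1/2)$-walk. Add the remaining rows and columns alternately, in increasing order. The first claim follows from Lemma 5.1, Lemma 2.3 and Theorem 2.4.

For the second claim, let $\hat u,\hat v$ be the unit singular vectors of $RMC$, and let $I=[\lfloor m/2\rfloor]$. By Lemma 4.1, recovery requires a contraction $\hat Y$, supported on the band, with $\hat Y\hat v=\hat u$ and $\hat Y^T\hat u=\hat v$. Thus $|\hat u_I|\le|\hat v_{I'}|$ and $|\hat v_I|\le|\hat u_{I'}|$, where $I'$ is $I$ extended by $k$ indices. Outside an event of probability $o(1)$, this forces

$$\big||\hat u_I|^2-|\hat v_I|^2\big|\lesssim\frac{k\log m}{m}=o(m^{-1/2}).$$

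Now $|\hat u_I|^2=X/(X+X')$, where $X=\sum_{i\in I}a_iu_i^2$ and $X'=\sum_{i\notin I}a_iu_i^2$. Both sums are of constant order with probability $1-o(1)$. Given $X'$ and $\hat v$, recovery therefore confines $X$ to an interval of length $o(m^{-1/2})$. The standard deviation of $X$ is of order $m^{-1/2}$, so the Berry–Esseen theorem shows that this has probability $o(1)$. ∎

Each row of the band has at most $2k+1$ observations, so the learned weights are again optimal up to logarithmic factors.

## 6 Conclusion

For random subspaces and an arbitrary pattern, the robust weights are, up to logarithmic factors, the marginals of walks with small transition probabilities and large conductance. Near-optimal weights of this kind can be learned in polynomial time. The empirical marginals come from just one such walk, the simple random walk on the pattern, and that walk can be a poor choice.

Our optimality statement concerns the class in Definition 2.2. It does not cover weights that must be tuned exactly, or weights that give a single row or column more than a $1/K$ share. We have not optimized the logarithmic exponents. Finally, the learned weights have polynomial bit length but may span an exponential range, and we have not studied their behavior under noise.

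## References

[1] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[2] S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.

[3] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[4] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *J. Mach. Learn. Res.* 16, 2015.

[5] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[6] A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. *J. Approx. Theory* 253, 2020.

[7] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[8] R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*, 2011.

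[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[10] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[11] J. Jo. Learning parameters for weighted matrix completion via empirical estimation. arXiv:1501.00192.

[12] R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. *J. ACM* 51, 2004.

[13] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[14] T. C. Kwok, L. C. Lau and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. *FOCS*, 2022.

[15] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[16] R. Mathias. Perturbation bounds for the polar decomposition. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[17] R. Meka, P. Jain and I. Dhillon. Matrix completion from power-law distributed samples. *NIPS*, 2009.

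[18] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. *ITCS*, 2022.

[19] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.

[20] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*, 2010.

[21] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[22] S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938.

[23] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
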